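# Limits of Cluster Preservation in Robust Density Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust DBSCAN comes with a guarantee that adversarial insertions leave its clusters intact, subject to curvature and separation conditions. We determine, up to constant factors, how many insertions any algorithm can withstand when only Hölder continuity is assumed. The results cover small accuracy targets above the usual statistical rate, and small failure probabilities no smaller than the accuracy target. At fixed accuracy, deterministic algorithms can withstand order $\sqrt n$ points and no more. Randomized algorithms can withstand a constant fraction of the data with no change in output, even if the adversary sees the seed. Revealing the seed costs exactly one logarithmic factor in general, and a polynomial factor for algorithms that, like DBSCAN, select the clustered points locally.

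## 1 INTRODUCTION

Density-based methods such as DBSCAN [9] estimate the connected components of a level-set $\{x:f(x)\ge\lambda\}$. Jiang, Jang and Nachum [15] studied what happens when an adversary adds $\ell$ points to a sample of size $n$. Their Theorem 2 compares the two runs of Robust DBSCAN directly: the clusters before and after the attack are in one-to-one correspondence, and each old cluster lies inside its new counterpart. We call this *cluster preservation*. It lets a curator promise a data source that its contribution will not create, split or merge a cluster.

That guarantee rests on a curvature condition and a lower bound on the distance between clusters. Informally, these say that at level $\lambda$ no cluster is about to appear and no two are about to merge. A curator who does not know the density cannot count on either. We ask how far the guarantee extends without them.

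Let $f$ be an $\alpha$-Hölder density on $[0,1]^D$, with $0<\alpha\le1$ and a fixed, sufficiently large Hölder constant. We require that, with probability $1-\delta$, the clusters are preserved and are correct up to an error $\eta$ in the level. We assume that $\eta\le\delta$, that $\delta$ is below a small constant, and that $\eta$ exceeds a constant multiple of $(\log n/n)^{\alpha/(2\alpha+D)}$. We show that the threshold for $\ell$ has the following order.

| Model | Threshold |
|---|---|
| Randomized, hidden seed | $\ell_{\rm hid}:=\delta\, n\eta^{1+D/\alpha}$ |
| Randomized, public seed | $\ell_{\rm pub}:=\delta\, n\eta^{1+D/\alpha}/\log(1/\eta)$ |
| Deterministic | $\ell_{\rm det}:=\min\{\ell_{\rm pub},\ \delta\sqrt{n/\log(1/\eta)}\}$ |
| Local, public seed | $\ell_{\rm loc}:=\delta\, n\eta^{1+2D/\alpha}$ |

The first row is a simple baseline. The second shows that secrecy is worth only a logarithm. Given random access to the seed, this row is attained in quasi-polynomial time.

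The third row exhibits a transition. Up to order $\delta\sqrt{n/\log(1/\eta)}$ points, the sampling noise can replace a public seed. Beyond that, every deterministic algorithm fails. In particular, no deterministic modification of DBSCAN extends the guarantee of [15] to all Hölder densities under a constant fraction of contamination.

The fourth row applies to DBSCAN and Robust DBSCAN with bandwidth $O(\eta^{1/\alpha})$, even with random hyperparameters. At the optimal statistical accuracy and for $D\ge2$, such algorithms cannot guarantee preservation against a single point.

## 2 ALGORITHM

Let $X$ consist of $n$ i.i.d. samples from a density $f$ on $[0,1]^D$. Divide the cube into $N=h^{-D}$ cells of side $h$, where $h$ is a power of $1/2$, and let $n_Q$ be the number of input points in cell $Q$. Each of our algorithms selects some cells and returns the connected components of the union $\widehat L$ of their closures. The hyperparameter $n$ is always the size of the clean sample.

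The first algorithm is a grid version of DBSCAN with a random value of minPts.

**Algorithm 1 (Random threshold).** Draw $\tau$ uniformly from $(-\eta/3,\eta/3)$. Select the cells with $n_Q\ge(\lambda+\tau)nh^D$.

An adversary who knows $\tau$ can attack whichever cell is closest to the threshold. To prevent this, the second algorithm makes all $N$ decisions jointly.

Arrange the cells as the leaves of a complete binary tree, and identify each node $v$ with its set of leaves. The seed is a table of independent standard Gumbel variables $\xi_v(x)$, indexed by internal nodes $v$ and strings $x\in\{0,1\}^v$. Given $y\in\mathbb R^N$ and $\gamma>0$, define the score
$$H_v(x):=\sum_{Q\in v}y_Qx_Q+\sum_{u\subseteq v,\ u\text{ internal}}|u|^{-\gamma}\,\xi_u(x|_u).$$

**Algorithm 2 (Joint selection).** The hyperparameters are $b$, $\gamma$ and $W$.

1. Set $y_Q:=(n_Q-\lambda nh^D)/b$. At each leaf, keep both strings.
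2. Moving up the tree, form at each node $v$ all concatenations of strings kept by its two children. Keep the $W$ with the highest $H_v$, or all of them if there are fewer.
3. Take the best string $z$ at the root, and select the cells with $z_Q=1$.

The noise weakens towards the root, so a discarded string is unlikely to have been part of the overall winner.

The third algorithm is deterministic. The data points vote for a seed from a fixed list.

**Algorithm 3 (Voted seed).** The hyperparameters are an integer $J$ and tables $\xi^1,\dots,\xi^M$. Let $T_j$ be the number of input points whose first coordinate has its $(J+j)$-th binary digit equal to $1$. Run Algorithm 2 with $\xi^j$, where $j$ is the first index maximizing $T_j$.

## 3 ROBUSTNESS

### 3.1 Regularity Assumptions

Fix $D\ge1$, $0<\alpha\le1$, a level $\lambda>0$ and a locality constant $\Lambda\ge1$. Write $L_f(s):=\{x:f(x)\ge s\}$, and let $B(x,r)$ be the closed Euclidean ball.

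**Assumption 1 (Smoothness).** *$|f(x)-f(x')|\le C_\alpha|x-x'|^\alpha$ on $[0,1]^D$, where $C_\alpha\ge1$ is fixed.*

For the lower bounds, $C_\alpha$ must exceed a constant depending on $D$ and $\lambda$. All other constants, including those in $\asymp$, depend only on $D,\alpha,C_\alpha,\lambda,\Lambda$.

**Assumption 2 (Parameter range).** *For a sufficiently small $c_0$ and a sufficiently large $C_0$,*
$$0<\eta\le\delta\le c_0,\qquad n\eta^{2+D/\alpha}\ge C_0\log(1/\eta).$$

A *clustering* is a finite family of disjoint nonempty subsets of $[0,1]^D$. These may be regions or sets of data points. An algorithm $A$ maps a multiset of points and a seed to a clustering. It may know every parameter, but it is not told $f$ or which points were inserted. All events below are assumed measurable.

**Definition 1 (Accuracy).** *A clustering is $\eta$-accurate if (a) every cluster lies in one connected component of $L_f(\lambda-\eta)$, and (b) for every component of $L_f(\lambda+\eta)$, the points of $X$ in it all belong to one cluster.*

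This is the single-level form of the usual guarantees for cluster trees [6, 8, 22].

**Definition 2 (Preservation).** *$\mathcal C'$ preserves $\mathcal C$ if there is a bijection $\sigma:\mathcal C\to\mathcal C'$ with $C\subseteq\sigma(C)$ for every $C\in\mathcal C$. The algorithm survives a multiset $Y$ if $A(X\cup Y)$ is $\eta$-accurate and preserves $A(X)$. Both runs use the same seed.*

**Definition 3 (Tolerance).** *$A$ tolerates $\ell$ points if the following holds for every $f$ satisfying Assumption 1.*

- *Hidden seed: for every random $Y$ with $|Y|\le\ell$ such that $(X,Y)$ is independent of the seed, $A$ survives $Y$ with probability at least $1-\delta$.*
- *Public seed: with probability at least $1-\delta$ over $X$ and the seed, $A$ survives every $Y$ with $|Y|\le\ell$.*
- *Deterministic: the public-seed requirement holds, and $A$ uses no seed.*
- *Local: the public-seed requirement holds, and whether a point $x$ belongs to some cluster is determined by the seed and the data in $B(x,\Lambda\eta^{1/\alpha})$.*

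Locality places no restriction on how the clustered points are grouped. The points clustered by Robust DBSCAN are its core-points. It is therefore local whenever its hyperparameters are independent of the data and $\varepsilon\le\Lambda\eta^{1/\alpha}$, whatever $k$ and $\widetilde\varepsilon\ge\varepsilon$ are.

### 3.2 Supporting Results

Let $h$ be the largest power of $1/2$ with $C_\alpha(\sqrt Dh)^\alpha\le\eta/3$. Then $N\asymp\eta^{-D/\alpha}$.

**Lemma 1 (Cell counts).** *With probability at least $1-\delta/4$, every cell has $|n_Q-\mathbb En_Q|\le\eta nh^D/3$. On this event, consider any selection containing all cells with $n_Q\ge(\lambda+\eta/3)nh^D$ and none with $n_Q\le(\lambda-\eta/3)nh^D$. It satisfies*
$$L_f(\lambda+\eta)\subseteq\widehat L\subseteq L_f(\lambda-\eta),\tag{1}$$
*and so gives an $\eta$-accurate clustering.*

*Proof.* We have $\|f\|_\infty\le1+C_\alpha\sqrt D$. By Bernstein's inequality and Assumption 2, the failure probability is at most $2N\exp(-cn\eta^{2+D/\alpha})\le\delta/4$. Since $f$ varies by at most $\eta/3$ on a closed cell, (1) follows. □

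The next lemma is the main step of the upper bounds. It holds for every input vector.

**Lemma 2 (Stable selection).** *Let $N=2^d$ with $d\ge1$, let $1/d\le\gamma\le1$ and $0<q\le1/2$, and set*
$$W:=\lceil(N/q)^{33/\gamma}\rceil,\qquad K:=9\log(N/q),\qquad r:=qN^{-\gamma}/4.$$
*For every $y\in\mathbb R^N$, the following holds with probability at least $1-q$ over the seed. Algorithm 2 finds the same string $z$ for all vectors $y'$ with $\|y'-y\|_1\le r$. Moreover, $z_Q=1$ whenever $y_Q\ge K$, and $z_Q=0$ whenever $y_Q\le-K$.*

*Proof.* We first recall some facts about independent standard Gumbel variables $\xi_x$. For finitely many reals $b_x$ and $a>0$, the maximum of $b_x+\xi_x/a$ is distributed as a constant plus $\xi/a$. It is attained at $x$ with probability $p_x\propto e^{ab_x}$.

Apply this with a single $b_x$ shifted by $\pm s/a$, where $s\ge0$. Then $x$ wins by more than $s/a$ with probability at least $e^{-s}p_x$, and comes within $s/a$ of the maximum with probability at most $e^sp_x$. Summing over $x$,
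$$\mathbb P(\text{winning margin}>s/a)\ge e^{-s},\qquad \mathbb E\,\#\{x\text{ within }s/a\text{ of the maximum}\}\le e^s.\tag{2}$$
Also, $\mathbb Ee^{s\xi}=\Gamma(1-s)$, $\Gamma\le1$ on $[1,2]$, and $0<\mathbb E\xi<1$. Hence
$$\mathbb Ee^{\pm s(\xi-\mathbb E\xi)}\le(1-s)^{-1}\qquad(0\le s<1).\tag{3}$$

Scores refer to $y$ unless stated otherwise. Let $z^*$ maximize $H_{\rm root}$ over all of $\{0,1\}^N$.

*Step 1: the effect of the ancestors.* Fix a non-root node $v$, and put
$$O_v(x):=\max_{z:\,z|_v=x}H_{\rm root}(z)-H_v(x).$$
Condition on all the noise except that at the strict ancestors of $v$. This fixes $H_v$. The variables $O_v(x)$ are then i.i.d., because different $x$ use disjoint entries of the ancestors' tables in the same way.

As a function of the table at one ancestor $u$, with everything else fixed, $O_v(x)$ is a Gumbel maximum. By (3), its centered moment generating function at $\pm s$ is at most $(1-s|u|^{-\gamma})^{-1}$. Reveal the ancestors' tables one at a time. Each Doob martingale difference is a conditional average of such a centered variable, so by Jensen's inequality it obeys the same bound.

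Take $s=2^{\gamma/2}|v|^\gamma$. For $x\ne x'$, and still conditionally,
$$\log\mathbb Ee^{s(O_v(x)-O_v(x'))}\le-2\sum_{k\ge1}\log\big(1-2^{-\gamma(k-1/2)}\big)=\sum_{j\ge1}\frac{2}{j(2^{\gamma j/2}-2^{-\gamma j/2})}\le\frac{\pi^2}{3\gamma\log2}\le5d.$$
Since $e^{5d}\le N^8$ and $2^{\gamma/2}\ge1+\gamma/3$, for every $\Delta\ge0$ we obtain the conditional bound
$$\mathbb P\big(O_v(x)-O_v(x')\ge\Delta\big)\le N^8\exp\big(-(1+\gamma/3)|v|^\gamma\Delta\big).\tag{4}$$

*Step 2: $z^*$ has the right bits.* If $y_Q\ge K$ and $z^*_Q=0$, then $O_Q(0)-O_Q(1)\ge K$. The case $y_Q\le-K$ is symmetric. By (4), some bit is wrong with probability at most $N^9e^{-K}\le q/4$.

*Step 3: $z^*$ ranks highly at every node.* For an internal non-root node $v$, let $x_0$ maximize $H_v$, and put $\Delta_v(x):=|v|^\gamma(H_v(x_0)-H_v(x))$. If $z^*|_v=x$, then $|v|^\gamma(O_v(x)-O_v(x_0))\ge\Delta_v(x)$.

Let $R:=30\gamma^{-1}\log(N/q)$, and group the strings according to $R+j<\Delta_v(x)\le R+j+1$. By (4) and (2),
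$$\mathbb P\big(\Delta_v(z^*|_v)>R\big)\le N^8\sum_{j\ge0}e^{R+j+1}e^{-(1+\gamma/3)(R+j)}\le\frac{4eN^8}{\gamma}e^{-\gamma R/3}\le\frac q{4N}.$$
By (2) and Markov's inequality, the probability that more than $W$ strings have $\Delta_v\le R+1$ is at most $e^{R+1}/W\le q/(4N)$. So with probability at least $1-q/2$, neither event occurs at any node.

*Step 4: changing the input.* By (2), $z^*$ wins at the root by more than $r$ with probability at least $e^{-q/4}\ge1-q/4$. Suppose that this event and those of Steps 2 and 3 all hold.

Replacing $y$ by $y'$ changes any difference of scores by at most $r$. Thus $z^*$ is still the unique maximizer. A string that ties or beats $z^*|_v$ under $y'$ has $\Delta_v\le R+1$, and there are at most $W$ such strings, counting $z^*|_v$ itself. By induction up the tree, $z^*|_v$ is kept at every node, so the algorithm finds $z^*$. □

**Lemma 3 (Margin of the vote).** *Let $T_1,\dots,T_M$ be independent $\mathrm{Bin}(n,1/2)$ variables, and let $m\ge1$ be an integer. One of them exceeds all the others by at least $m$ with probability at least*
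$$1-4m\sqrt{\frac{\log(M+1)}{2n}}-\frac{4m^2}n.$$

*Proof.* Let $p$ and $F$ be the binomial mass and distribution functions, and let $T:=\max_jT_j$. The probability in question is $M\sum_{s\ge0}p(s+m)F(s)^{M-1}$. Since $\mathbb P(T=s)\le Mp(s)F(s)^{M-1}$, it is at least $\mathbb E[p(T+m)/p(T)]$.

For $0\le s\le n$ we have $p(s+1)/p(s)=(n-s)/(s+1)\ge1-2(2s+1-n)_+/n$. Hence
$$\frac{p(T+m)}{p(T)}\ge1-\frac{4m}{n}\big((T-n/2)_++m\big),$$
where the right side is negative if $T+m>n$. Finally, the sub-Gaussian maximal inequality gives $\mathbb E(T-n/2)_+\le\sqrt{n\log(M+1)/2}$. □

### 3.3 Guarantees on Clusters

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is $c>0$ such that, in each of the four models, some algorithm tolerates $\ell$ points whenever $1\le\ell\le c\,\ell_*$, where $\ell_*$ is the threshold of that model. On the event of success, its output is identical before and after the attack. This remains true if the adversary makes $\ell$ insertions and deletions in total.*

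*Proof.* *Hidden and local models.* Use Algorithm 1. It is local because $\sqrt Dh\le\eta^{1/\alpha}$, and it is accurate on the event of Lemma 1. Its count threshold is uniform on an interval of length $\kappa:=2\eta nh^D/3$.

With a hidden seed, the threshold separates the old and new counts of some cell with probability at most $\ell/\kappa$. With a public seed, it lies within $\ell$ of some count with probability at most $2N\ell/\kappa$. These are at most $\delta/2$ when $\ell\le c\,\ell_{\rm hid}$ and $\ell\le c\,\ell_{\rm loc}$, respectively.

*Public model.* Use Algorithm 2 with the settings of Lemma 2, taking
$$q:=\delta/16,\qquad \gamma:=1/d,\qquad b:=\frac{\eta nh^D}{3(K+1)}.$$
The cells that Lemma 1 requires us to select have $y_Q\ge K+1$, and those it requires us to omit have $y_Q\le-K-1$. Each insertion or deletion moves $y$ by $1/b$ in $\ell_1$. Lemmas 1 and 2 therefore give the claim for $\ell\le br$. Since $N^\gamma=2$ and $K\asymp\log(1/\eta)$, we have $br\asymp\ell_{\rm pub}$.

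*Deterministic model.* Keep the same hyperparameters. Every sample of size $n$ has $\|y\|_\infty\le(1+\lambda)n/b\le\eta^{-C}$. The possible vectors $y$ thus have an $\ell_1$-net of radius $r/2$ and size at most $\exp(CN\log(1/\eta))$.

Call a table *good* for a net point if the conclusion of Lemma 2 holds there. Among $M$ independent tables, more than $2qM$ fail to be good for a given net point with probability at most $e^{-qM/3}$. Hence there is a list of $M\le\eta^{-C'}$ tables in which, for every net point, all but a fraction $\delta/8$ are good. Use this list in Algorithm 3, with $J\ge\log_2(1/h)$ so large that $nC_\alpha(\sqrt D2^{-J})^\alpha\le\delta/4$.

Let $\bar f$ be the average of $f$ over dyadic cubes of side $2^{-J}$. Samples of size $n$ from $f$ and $\bar f$ are within $\delta/4$ in total variation, and their cell counts have the same law. Under $\bar f$, the $T_j$ are independent $\mathrm{Bin}(n,1/2)$ variables, independent of the counts. Under this law:

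- the event of Lemma 1 fails with probability at most $\delta/4$;
- by Lemma 3, the vote has margin at most $\ell$ with probability at most $\delta/4$, provided $\ell\le c\delta\sqrt{n/\log(1/\eta)}$;
- by symmetry, there is a unique winner that is not good for the net point nearest $y$ with probability at most $\delta/8$.

So under $f$, with probability at least $1-\delta$, none of these happens. An insertion or deletion changes each $T_j-T_{j'}$ by at most one, so the adversary cannot change the winner. If also $\ell\le br/2$, the corrupted vector stays within $r$ of the net point, and the output is unchanged. It is accurate by Lemma 1, because $r/2\le1$. □

**Remark 1 (Running time).** Assume unit-cost real arithmetic and random access to the seed table, which is exponentially large but mostly unread. After counting, Algorithm 2 takes time $\eta^{-O(1/\gamma)}$. The proof shows that it tolerates $cN^{-\gamma}\ell_{\rm pub}$ points for any $\gamma\in[1/d,1]$. The optimal tolerance thus takes time $\exp(O(\log^2(1/\eta)))$, and polynomial time costs an arbitrarily small power of $\eta$. Algorithm 3 reads remote binary digits and uses a list whose existence we proved without constructing it. Its role is to show that the deterministic lower bound is tight.

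## 4 LOWER BOUNDS

The lower bounds use only insertions, and only the weak form of preservation in Definition 2.

**Theorem 2.** *Suppose that Assumption 2 holds and that $C_\alpha$ is sufficiently large in terms of $D$ and $\lambda$. There is $C$ such that, in each of the four models, any algorithm that tolerates $\ell\ge1$ points has $\ell\le C\ell_*$.*

### 4.1 A Family of Densities

Fix a Lipschitz function $p\ge0$ with $\int p\le1/4$ and $p\ge\lambda$ on some cube $Q_0$. Fix a Lipschitz density $\psi$ whose support is at positive distance from that of $p$.

Let $\rho:=\eta^{1/\alpha}$. Choose balls $S_i:=B(c_i,\rho)\subseteq Q_0$, $1\le i\le N$, with centers at least $(\Lambda+3)\rho$ apart and $N\asymp\eta^{-D/\alpha}$. In this section $N$ counts these balls. Put
$$g:=\min\{p,\lambda-3\eta\},\qquad\phi_i(x):=7\eta\,(1-|x-c_i|/\rho)_+,\qquad w:=\int\phi_i.$$
For $\theta\in[0,1]^N$, define
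$$f_\theta:=g+\sum_i\theta_i\phi_i+\Big(1-\int g-w\sum_i\theta_i\Big)\psi.$$
Since $Nw\le7\eta\le1/4$, this is a density. The sum of the bumps has increments at most $7\eta\min\{1,|x-x'|/\rho\}\le7|x-x'|^\alpha$, so Assumption 1 holds. Set $\mu:=nw\asymp n\eta^{1+D/\alpha}$.

The *label* $z\in\{0,1\}^N$ of a clustering has $z_i=1$ exactly when some cluster meets $S_i$. Call $z$ *compatible* with $\theta$ if $z_i=0$ implies $\theta_i<4/5$, and $z_i=1$ implies $\theta_i>1/5$.

**Lemma 4 (Labels).** *Let $f=f_\theta$, and suppose that $X$ meets every $B(c_i,\rho/4)$. If $A$ survives $Y$, then $A(X)$ and $A(X\cup Y)$ have the same label, and it is compatible with $\theta$.*

*Proof.* On $\partial S_i$ we have $f_\theta=\lambda-3\eta$. By accuracy, a cluster $\sigma(C)$ of $A(X\cup Y)$ that meets $S_i$ lies inside $S_i$, and then so does the nonempty set $C$. Conversely, if $C$ meets $S_i$, so does $\sigma(C)$. The labels therefore agree.

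If $\theta_i\le1/5$, then $f_\theta<\lambda-\eta$ on $S_i$, so $z_i=0$. If $\theta_i\ge4/5$, then $f_\theta\ge\lambda+\eta$ on $B(c_i,\rho/4)$, so $z_i=1$. □

For a fixed seed, let $G_z$ be the set of ordered samples $X$ such that $A(X\cup Y)$ has label $z$ for every $Y$ with $|Y|\le\ell$. Two samples that differ in at most $\ell$ positions can be extended to the same multiset by at most $\ell$ insertions each. Hence
$$G_z\text{ and }G_{z'}\text{ are at Hamming distance greater than }\ell\quad\text{whenever }z\ne z'.\tag{5}$$

We will use the following way of sampling from $f_\theta$. Independently for each point, choose type $i\ge1$ with probability $w$ each, and type $0$ otherwise.

- A point of type $0$ has density proportional to $g+(1-\int g-Nw)\psi$.
- A point of type $i$ receives an *inner* location drawn from $\phi_i/w$, an *outer* location drawn from $\psi$, and a uniform mark in $[0,1]$. It takes the inner location if its mark is at most $\theta_i$, and the outer one otherwise.

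Let $m_i$ be the number of points of type $i$, and $u_i$ the number of them at their inner location. Let $\mathcal T$ be the event that, for all $i$,
$$X\cap B(c_i,\rho/4)\neq\emptyset,\qquad\mu/2\le m_i\le2\mu,\qquad|u_i-\theta_im_i|\le m_i/10.$$
Chernoff bounds and Assumption 2 give $\mathbb P_\theta(\mathcal T^c)\le5Ne^{-c\mu}\le\delta$. On $\mathcal T$, every compatible label satisfies
$$z_i=0\ \Rightarrow\ u_i\le0.9\,m_i,\qquad z_i=1\ \Rightarrow\ u_i\ge0.1\,m_i.\tag{6}$$

Let $\Xi$ record the types, all candidate locations, and the order of the marks within each type. Given $\Xi$, the sample is a function $X(u)$ of $u$, and $X(u)$ and $X(u')$ differ in at most $\|u-u'\|_1$ positions.

If $\theta$ is uniform on $[0,1]^N$, then given $\Xi$ the vector $u$ is exactly uniform on the box
$$\mathcal B:=\prod_i\{0,\dots,m_i\}.$$
Indeed, the rank of $\theta_i$ among the marks of type $i$ is uniform and independent of their relative order.

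### 4.2 Supporting Results

We need two isoperimetric inequalities. The first produces the logarithm in $\ell_{\rm pub}$.

**Lemma 5 (Expansion in a box).** *Let $N\ge2$, let $m_i\le m$ for all $i$, and let $t\ge0$ be an integer. Suppose that every $u\in V\subseteq\mathcal B$ has $u_i\le m_i-t$ for all $i$. Then $V':=\{u+te_i:u\in V,\ i\le N\}\subseteq\mathcal B$ satisfies*
$$|V'|\ge(N/2)^{t/(2m)}|V|.$$

*Proof.* Put $s:=\log(N/2)/m$ and $\Phi(u):=\sum_ie^{su_i}$. On $[0,m]^N$ we have $\partial_i\log\Phi\le se^{sm}/N=s/2$. Thus $v=u+te_i$ satisfies $\Phi(v)\le e^{st/2}\Phi(u)$. The map $(u,i)\mapsto(v,i)$ is injective, so
$$|V|=\sum_{u\in V}\sum_i\frac{e^{su_i}}{\Phi(u)}\le e^{-st/2}\sum_{v\in V'}\sum_i\frac{e^{sv_i}}{\Phi(v)}=e^{-st/2}|V'|.\qquad\square$$

The second adapts Bobkov's tensorization argument [3]. Let $I$ be the Gaussian isoperimetric function, that is, the standard normal density composed with the normal quantile function. It is concave, vanishes at $0$ and $1$, and satisfies $I''=-1/I$. On $(0,1/2]$ it is increasing, and $I(a)\ge ca\sqrt{\log(1/a)}$.

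**Lemma 6 (Expansion in a product space).** *Let $P$ be a product probability measure on $([0,1]^D)^n$. Let $F$ be compact, and let $F^j$ be its Hamming neighborhood of radius $j$. If $t\ge2$ is an integer and $P(F^t)\le1/2$, then*
$$(t-1)\,I(P(F))\le\sqrt{2n}\;P(F^t\setminus F).$$

*Proof.* First let $U$ be a random variable with values in $[a,b]\subseteq[0,1]$ and mean $m$. We claim that
$$I(m)^2\le(\mathbb EI(U))^2+(b-a)^2/2.\tag{7}$$
We may assume $a<m<b$. Let $\chi$ be the value at $m$ of the chord of $I$ over $[a,b]$. By concavity, $\mathbb EI(U)\ge\chi\ge0$. Since $I''=-1/I$,
$$I(m)-\chi=\int_a^b\frac{(\min\{s,m\}-a)(b-\max\{s,m\})}{(b-a)\,I(s)}\,ds.$$
Concavity also gives $I(s)\ge I(m)(s-a)/(m-a)$ for $s\le m$, and $I(s)\ge I(m)(b-s)/(b-m)$ for $s\ge m$. The integral is therefore at most $(m-a)(b-m)/I(m)\le(b-a)^2/(4I(m))$. Multiplying by $I(m)+\chi\le2I(m)$ proves (7).

Now let $U$ and $Z$ be measurable $[0,1]$-valued functions of $n$ independent variables. Suppose that, for every $x$, the oscillation of $U$ as any one coordinate of $x$ varies is at most $Z(x)$. We claim that
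$$I(\mathbb EU)\le\mathbb E\sqrt{I(U)^2+nZ^2/2}.\tag{8}$$
This is trivial for $n=0$. Let $\bar U:=\mathbb E_nU$ and $\bar Z:=\mathbb E_nZ$ be the averages over the last variable. They satisfy the same hypothesis in $n-1$ variables. By induction and (7),
$$I(\mathbb EU)\le\mathbb E\sqrt{I(\bar U)^2+(n-1)\bar Z^2/2}\le\mathbb E\sqrt{(\mathbb E_nI(U))^2+n\bar Z^2/2}.$$
Convexity of the Euclidean norm now gives (8).

For $1\le j\le t-1$, apply (8) with $U=\mathbf 1_{F^j}$ and $Z=\mathbf 1_{F^{j+1}\setminus F^{j-1}}$. This gives
$$I(P(F))\le I(P(F^j))\le\sqrt{n/2}\;P(F^{j+1}\setminus F^{j-1}).$$
Summing over $j$ counts each point of $F^t\setminus F$ at most twice. □

### 4.3 Proof of Theorem 2

Under Assumption 2, both $\ell_{\rm pub}$ and $\ell_{\rm det}$ are at least $1$. In those two models we may therefore assume $\ell\ge4$.

**Public model.** Draw $\theta$ uniformly. By Lemma 4, with probability at least $1-2\delta$, the event $\mathcal T$ holds and $X\in G_z$ for some $z$ satisfying (6). We can thus fix the seed and $\Xi$ so that every $m_i$ lies in $[\mu/2,2\mu]$ and the sets
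$$V_z:=\{u\in\mathcal B:\ X(u)\in G_z\text{ and (6) holds}\}$$
satisfy
$$\sum_z|V_z|\ge(1-2\delta)|\mathcal B|.\tag{9}$$

Let $t:=\min\{\lfloor\ell/2\rfloor,\lfloor\mu/20\rfloor\}$. After reflecting the coordinates with $z_i=1$, (6) shows that Lemma 5 applies to $V_z$ with $m=2\mu$. By (5), the enlarged sets are disjoint subsets of $\mathcal B$. Hence
$$(1-2\delta)(N/2)^{t/(4\mu)}\le1,\qquad\text{so}\qquad t\le\frac{12\,\delta\mu}{\log(N/2)}.$$
For small $c_0$ this is less than $\lfloor\mu/20\rfloor$. Therefore $t=\lfloor\ell/2\rfloor$, and $\ell\le C\ell_{\rm pub}$.

**Local model.** Fix the seed and $\Xi$ as in (9), and let $V:=\bigcup_zV_z$. The data within distance $\Lambda\rho$ of $S_i$ depend on $u$ only through $u_i$. By locality, so does the $i$-th bit of the label.

If $u,u'\in V$ and $|u_i-u_i'|\le\ell$, then at most $\ell$ insertions make the two samples agree near $S_i$. Their $i$-th bits are therefore equal.

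Consider the projection of $V$ onto coordinate $i$. If both bit values occur in it, it has a gap of at least $\ell$ integers. If only one occurs, then by (6) it misses at least $m_i/10$ integers. With $t:=\min\{\ell,\mu/20\}$, (9) gives
$$1-2\delta\le\big(1-t/(3\mu)\big)^N.$$
So $t\le9\delta\mu/N$, which forces $t=\ell\le C\ell_{\rm loc}$.

**Hidden model.** Draw $\theta$ uniformly, and let $t:=\min\{\ell,\lfloor\mu/20\rfloor\}$. Let $Y^\pm$ consist of the points of $X(u\pm te_1)$ that are not in $X(u)$, with $Y^\pm:=\emptyset$ if $u\pm te_1\notin\mathcal B$. For each $\theta$, both are valid attacks that do not use the seed.

Call $u$ *good* if $A(X(u))$, $A(X(u)\cup Y^+)$ and $A(X(u)\cup Y^-)$ share a label satisfying (6). By Lemma 4, this has probability at least $1-3\delta$ jointly with $\mathcal T$. Fix the seed, $\Xi$ and $u_2,\dots,u_N$ so that $m_1\in[\mu/2,2\mu]$ and at least a fraction $1-3\delta$ of the values of $u_1$ are good.

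Two good values at distance $t$ have the same label, since their attacks towards each other produce the same multiset. Each residue class modulo $t$ begins below $0.1m_1$ and ends above $0.9m_1$. By (6), it must contain a value that is not good. Thus $t\le3\delta(m_1+1)\le9\delta\mu$, which forces $t=\ell\le C\ell_{\rm hid}$.

**Deterministic model.** The bound $\ell\le C\ell_{\rm pub}$ already applies. For the other bound, we first find a density under which no compatible label is likely. Define
$$U_z:=\{\theta\in[0,1]^N:\ z\text{ is compatible with }\theta\text{ and }\mathbb P_\theta(G_z)>1/N\}.$$
These sets are relatively open, since $\mathbb P_\theta$ is continuous in total variation. By compatibility, none meets two opposite faces of the cube. Since the $G_z$ are disjoint, no point lies in $N+1$ of the $U_z$.

Lebesgue's covering theorem [12] states that if finitely many relatively open sets cover $[0,1]^N$ and none meets two opposite faces, then some point lies in $N+1$ of them. Hence some $\theta$ lies in no $U_z$.

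Fix this $\theta$. Every compatible $z$ has $\mathbb P_\theta(G_z)\le1/N$, while by Lemma 4 these probabilities sum to at least $1-2\delta$. For the compatible $z$, choose compact sets $F_z\subseteq G_z$ of total probability at least $1-3\delta$.

Let $t:=\lfloor\ell/2\rfloor$. By (5), the neighborhoods $F_z^t$ are disjoint. Therefore
$$\sum_z\mathbb P_\theta(F_z^t\setminus F_z)\le3\delta,\qquad\mathbb P_\theta(F_z^t)\le1/N+3\delta\le1/2.$$
Apply Lemma 6 to each $F_z$, using $I(\mathbb P_\theta(F_z))\ge c\,\mathbb P_\theta(F_z)\sqrt{\log N}$, and sum over $z$:
$$c\,(t-1)(1-3\delta)\sqrt{\log N}\le3\delta\sqrt{2n}.$$
Since $t-1\ge\ell/5$, we conclude that $\ell\le C\delta\sqrt{n/\log(1/\eta)}$. □

**Remark 2.** The densities $f_\theta$ have plateaus and small modes near level $\lambda$, so they fall outside the conditions of [15]. Such features are unnecessary if we require an output set $\widehat L$ that satisfies (1) and is *identical* after the attack.

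To see this, let $\alpha=1$ and $D\ge2$. Take $g$ to be a radial cone of height $2\lambda$, slope at least $14$ and mass at most $1/4$. Take $\psi$ to be a separate cone of height at least $4\lambda$. Place $N\asymp\eta^{1-D}$ centers on the sphere $\{g=\lambda-3\eta\}$, and use the label $z_i:=\mathbf 1\{c_i\in\widehat L\}$. The conclusion of Lemma 4 is then immediate, and the hidden, public and deterministic bounds follow as before. Every density in this family has two well-separated clusters, with radial slope at least $7$ near the boundary of the first and slope bounded below near that of the second.

## 5 RATES OF CONSISTENCY

In this section $\delta\le c_0$ is fixed, constants may depend on it, and $C_\alpha$ is as in Theorem 2.

### 5.1 At the Statistical Rate

Without contamination, the optimal accuracy for cluster-tree estimation has order $(\log n/n)^{\alpha/(2\alpha+D)}$ [22]. We first ask how much robustness is available at this accuracy.

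**Corollary 1.** *Let $\eta=C_1(\log n/n)^{\alpha/(2\alpha+D)}$, with $C_1$ a sufficiently large constant. For large $n$, the best deterministic algorithm tolerates $\Theta\big((n/\log n)^{\alpha/(2\alpha+D)}\big)$ points. Unless $D=\alpha=1$, no local algorithm tolerates even one.*

*Proof.* Assumption 2 holds, $\ell_{\rm det}\asymp1/\eta$, and $\ell_{\rm loc}\asymp\eta^{D/\alpha-1}\log n$. The last quantity tends to zero when $D>\alpha$. Apply Theorems 1 and 2. □

### 5.2 $E$-fraction Contamination

**Corollary 2.** *Let $\ell=\lfloor En\rfloor$, with $E>0$ sufficiently small and $n$ sufficiently large depending on $E$. The smallest attainable $\eta$ has order*
$$E^{\frac{\alpha}{\alpha+D}}\ \text{ (hidden)},\qquad\big(E\log(1/E)\big)^{\frac{\alpha}{\alpha+D}}\ \text{ (public)},\qquad E^{\frac{\alpha}{\alpha+2D}}\ \text{ (local)}.$$
*No deterministic algorithm attains any $\eta\le\delta$.*

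*Proof.* Accuracy becomes a weaker requirement as $\eta$ increases. For the three rates, solve $\ell_*\asymp En$ and apply Theorems 1 and 2. For the last claim, take $\eta=\delta$ and note that $\ell_{\rm det}=O(\sqrt n)$. □

**Remark 3.** Suppose also that $L_f(\lambda-\eta)$ lies within distance $C\eta^{1/\beta}$ of $L_f(\lambda+\eta)$, which is how curvature is used in the proof of Theorem 1 of [15]. By (1), Algorithm 2 then estimates $L_f(\lambda)$ with Hausdorff error $O\big((E\log(1/E))^{\alpha/(\beta\alpha+\beta D)}\big)$. This is the rate of [15] up to a logarithm, with an output that does not move at all. We do not claim that this Hausdorff rate is optimal under curvature.

## 6 RELATED WORKS

The closest work is Jiang, Jang and Nachum [15], from which we take the insertion model and the notion of preservation. It gives sufficient conditions for one algorithm and no lower bounds. Rates for density clustering without contamination appear in [6, 22]. Liu and Gao [16] study pointwise density estimation under contamination, where the one-dimensional case of the exponent $\alpha/(\alpha+D)$ appears. Rolle and Scoccola [21] prove stability of density-based hierarchies in interleaving distances, and [4, 14] study estimators with bounded sensitivity to changes in the data. These works control the error or the size of a change. Preservation asks that a discrete structure not change at all.

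Random thresholds such as that of Algorithm 1 are standard in replicable learning [13], and Hopkins et al. [11] relate replicability to isoperimetric tilings. Replicability compares two independent samples, whereas our public model requires agreement on all nearby datasets at once. Stability of a single prediction under poisoning is studied in [10].

The existence of a rounding scheme with only logarithmic loss is essentially due to Alon [1]. He showed that deleting a fraction $O(\log N/m)$ of the vertices of the $N$-dimensional discrete torus of side $m$ destroys all nontrivial cycles. Lemma 2 gives a different construction that can be evaluated in quasi-polynomial time, and Lemma 5 is the converse estimate needed here. The construction draws on Gumbel perturbations of an objective [20] and on random shifts for graph decomposition [18]. The reduction to a short list of seeds is Newman's argument [19].

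The scale $\sqrt n$ is familiar from majority voting in collective coin flipping [2] and from poisoning attacks based on concentration of measure [17]. The use of a covering theorem to find a distribution with no likely output comes from list replicability [5, 7]. Our deterministic lower bound combines these two ideas with Bobkov's method [3] to obtain the exact dependence on $\delta$ and $\log(1/\eta)$. We are not aware of earlier matching bounds for cluster preservation.

## 7 CONCLUSION

For Hölder densities, and in the range of Assumption 2, we determined up to constants how many adversarial points a clustering algorithm can tolerate while preserving its clusters. Curvature and separation conditions can be dropped, and the output can be made exactly invariant. Under a constant fraction of contamination this requires randomness, although the randomness may be public. With a public seed, the optimal accuracy also requires non-local decisions. We leave open whether the exact public-seed threshold can be reached in polynomial time, and whether the deterministic threshold can be reached by an explicit, practical algorithm.

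## References

[1] N. Alon. Economical elimination of cycles in the torus. *Combinatorics, Probability and Computing*, 18, 2009.

[2] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

[3] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25, 1997.

[4] A. Chakraborty, Y. Luo, and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

[5] Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In *FOCS*, 2023.

[6] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. In *NIPS*, 2010.

[7] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.

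[8] J. Eldridge, M. Belkin, and Y. Wang. Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering. In *COLT*, 2015.

[9] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 1996.

[10] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. In *NeurIPS*, 2022.

[11] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

[12] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[14] V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

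[15] H. Jiang, J. Jang, and O. Nachum. Robustness guarantees for density clustering. In *AISTATS*, pages 3342–3351, 2019.

[16] H. Liu and C. Gao. Density estimation with contamination: Minimax rates and theory of adaptation. *Electronic Journal of Statistics*, 13, 2019.

[17] S. Mahloujifar, D. I. Diochnos, and M. Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In *AAAI*, 2019.

[18] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[19] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

[20] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

[21] A. Rolle and L. Scoccola. Stable and consistent density-based clustering via multiparameter persistence. *Journal of Machine Learning Research*, 25, 2024.

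[22] D. Wang, X. Lu, and A. Rinaldo. DBSCAN: Optimal rates for density-based cluster estimation. *Journal of Machine Learning Research*, 20, 2019.
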